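\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Ind}{\mathbf 1}

\title{Robustly Learning Functions of Polynomial Features\\ with Near-Optimal Error}
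\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for Gaussian multi-index models work by finding a few relevant
directions. We give a noise-tolerant learner for a class in which every
direction may be relevant: Boolean functions on $\R^d$ whose decision boundary
lies in the zero set of an unknown polynomial of degree $D$. The class contains
every Boolean function of $K$ polynomial threshold functions (PTFs) of degree
$q$, with $D=Kq$. For fixed $D$, under Gaussian inputs and adversarial labels,
our algorithm achieves error $\opt\cdot\polylog(1/\opt)+\eps$ in time
$d^{O(D^2)}2^{\polylog(1/\eps)}$. Even for a single PTF, the best previous error
with a fixed exponent of $d$ was $\opt^{1-c}$ for constant $c>0$. We obtain a
similar guarantee in absolute loss for real-valued semialgebraic functions of a
few polynomial features. These include fixed-size ReLU and threshold networks on
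top of a polynomial layer of any width, with no assumption on rank, conditioning
or Lipschitz constant. The algorithm does not recover the features. It learns a
random walk on $\R^d$ that tends to preserve the label.
\end{abstract}

\section{Introduction}

A multi-index model (MIM) is a function of a few unknown linear forms. The
complexity of learning MIMs under the Gaussian distribution is now fairly well
understood. Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR25} showed that a
conditional moment condition suffices for robust learning with an exponent of
the dimension that does not depend on the accuracy. They also showed that
Statistical Query (SQ) algorithms essentially require this condition; see also
\cite{DIKZ25,DLB25}.

Linearity of the features is a serious restriction. An ellipsoid, an attention
score and a wide layer of quadratic neurons each give a single feature that
depends on all $d$ directions. It is therefore natural to ask whether functions
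of a few \emph{nonlinear} features can be learned efficiently
\cite{BH25,DKMRT26}, and whether this can be done robustly. We answer both
questions for polynomial features and semialgebraic links. The only property of
the target that we use is the following.

\begin{definition}[Algebraic Boundary]
The class $\cB_D$ consists of the functions $f:\R^d\to\{0,1\}$ for which there is
a nonzero polynomial $P$ of degree at most $D$ such that $f$ is constant on each
connected component of $\{P\ne0\}$. The class $\cA_D$ consists of the measurable
$f:\R^d\to\R$ with $\Ind(f>\theta)\in\cB_D$ for almost every $\theta\in\R$.
\end{definition}

A degree-$q$ polynomial threshold function (PTF) is a function $\Ind(p(x)\ge0)$
with $\deg p\le q$. Every Boolean function of $K$ such PTFs lies in $\cB_{Kq}$:
take $P$ to be the product of the nonzero defining polynomials. The definition
allows $P$ to have repeated factors and arbitrary singularities. It also allows
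different components of $\{P>0\}$ to have different labels.

\begin{definition}[Agnostic Learning under the Gaussian]
The learner receives i.i.d.\ examples $(x,y)\in\R^d\times\{0,1\}$, where
$x\sim\cN_d=\cN(0,I)$ and the law of $y$ given $x$ is arbitrary. It outputs a
hypothesis $h$, whose error $\err(h)=\Pr[h(x)\ne y]$ is compared with
$\opt=\inf_{f\in\cB_D}\err(f)$.
\end{definition}

Running times count operations on real numbers, including elementary functions
and draws of uniform and Gaussian variables. They also bound the number of
examples and the time needed to evaluate the hypothesis.

\subsection{Our Results}

\begin{theorem}[Robustly Learning Algebraic Boundaries]\label{thm:main}
There is an algorithm that, given $D\ge1$ and $\eps\in(0,1/2]$, runs in time
\begin{equation}\label{eq:time}
d^{O(D^2)}\;2^{(D\log(2/\eps))^{O(D)}}
\end{equation}
and with probability at least $9/10$ outputs $h:\R^d\to\{0,1\}$ with
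\[
\err(h)\le \Big(D\log\frac4{\opt+\eps}\Big)^{O(D)}\opt+\eps .
\]
\end{theorem}

For fixed $D$, the time is polynomial in $d$ and quasi-polynomial in $1/\eps$.
The approximation factor is polylogarithmic and does not depend on $d$. Some
loss is expected: reaching $\opt+\eps$ has SQ complexity $d^{\Omega(1/\eps^2)}$
already for halfspaces \cite{DKPZ21}.

\begin{corollary}[Functions of PTFs]\label{cor:ptf}
For fixed $K$ and $q$, arbitrary Boolean functions of $K$ degree-$q$ PTFs can be
agnostically learned to error $\opt\cdot\polylog(1/\opt)+\eps$ in time
$d^{O(K^2q^2)}2^{\polylog(1/\eps)}$.
\end{corollary}

For $K=1$ this improves on the error $\opt^{1-c}$ of \cite{DKKLZ24}. For $K>1$,
the closest published result is \cite{DKMRT26}, which treats intersections of
quadratic PTFs with clean labels.

We next turn to real-valued targets.

\begin{theorem}[Robust Regression]\label{thm:real}
Let $x\sim\cN_d$, let $y$ be real-valued, and let $f\in\cA_D$ satisfy
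$\E[f(x)^2]\le1$. There is an algorithm that runs in time \eqref{eq:time} and with
probability at least $9/10$ outputs $h:\R^d\to\R$ with
\[
\E|y-h(x)|\le (D\log(2/\eps))^{O(D)}\,\E|y-f(x)|+\eps .
\]
\end{theorem}

\begin{corollary}[Semialgebraic Links and Networks]\label{cor:nets}
Theorem~\ref{thm:real} applies to the following functions, normalized so that
$\E[f^2]\le1$.
\begin{enumerate}[label=(\roman*),nosep]
\item $f=g(p_1,\dots,p_K)$, where $g$ is semialgebraic and the $p_i$ are arbitrary
polynomials of degree at most $q$. Here $D=O_g(q)$.
\item Feedforward networks with $S$ ReLU or threshold gates, in which each
pre-activation, and the output, is a polynomial of degree at most $q$ in $x$ plus
a linear combination of earlier gates. Here $D=q2^{S+1}$.
\end{enumerate}
\end{corollary}

For example, (i) covers a hard-attention layer with a scalar output, a fixed
number of heads and tokens, and full-rank weight matrices. Its scores are
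quadratic features and its values are linear ones.

Several gaps remain. The exponent of $d$ is $O(D^2)$, whereas the known SQ lower
bound is $\Omega(D)$ \cite{DKMRT26}. The second factor of \eqref{eq:time} is doubly
exponential in $D$. We obtain neither polynomial dependence on $1/\eps$ nor a
constant approximation factor. For the square loss with bounded labels,
Theorem~\ref{thm:real} gives only the square root of the optimal loss, up to
logarithmic factors.

\subsection{Technical Overview}

\paragraph{Label Propagation.}
Suppose we had a random walk, reversible with respect to $\cN_d$, that moves
quickly in most directions and rarely changes the label. We could classify $x$
by the average label at the end of a long walk from $x$. If we knew the boundary
polynomial $P^*$, we would use steps along which $P^*$ hardly changes relative to
its own size. Our algorithm instead keeps a guess $\Sigma$ for $(P^*)^{\otimes4}$
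in a semidefinite relaxation, and builds the walk that $\Sigma$ suggests.

\paragraph{Constructing the Walk.}
We restrict to a random subspace of polylogarithmic dimension and place many
points in it. Warren's bound on the number of cells of an arrangement shows that
almost all of the points can be matched in pairs. Matched points are at least a
small angle $\delta/10$ apart, and they are joined by a path along which the
guessed polynomial is nearly constant. We have no control over the length of
these paths. This is why we use fourth powers. The cost of a path is
$\delta^4$ times a polylogarithmic factor, which is negligible next to the scale
$\delta^2$ of the walk.

\paragraph{Improving the Guess.}
Let $h$ be the hypothesis obtained from the walk, and let $u$ be the indicator of
its mistakes. We build a second walk that also preserves $h$. Along it, without
noise, $u$ changes only across $\{P^*=0\}$, so multiplying $u$ by $(P^*)^2$ damps
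its jumps. This gives a linear inequality that $(P^*)^{\otimes4}$ satisfies. If
$\Sigma$ violates it, we have a cutting plane. If not, a low-pass filter recovers
most of $u$, however rare the mistakes are, and yields a much better hypothesis
$h'$. We cannot afford to iterate this improvement, since the evaluation time
would be multiplied by $d^{\Omega(1)}$ in each round. But $h'$ certifies that the
first walk often changes the label, and this also gives a cutting plane. Only
$\Sigma$ is carried to the next round.

\paragraph{Adversarial Noise.}
The inequalities are weighted by the size of $P^*$ relative to the guess, and the
adversary may corrupt labels exactly where this weight is huge. However, almost
every random subspace sees only $O(\opt)$ noise. On a subspace, the largest
weight is bounded by a computable quartic form whose value at $\Sigma$ is
polylogarithmic. Adding $O(\opt)$ times this form keeps the inequalities valid.

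\paragraph{Using Random Examples.}
We cannot query the label at the end of a walk. Instead we run the walk
backwards, from a labeled example to the test point, along a Gaussian bridge.
Plain importance sampling would have far too much variance. We use a branching
estimator and bound its variance by hypercontractivity.

\subsection{Related Work}

Polynomial regression learns functions of $K$ degree-$q$ PTFs to error
$\opt+\eps$ in time $d^{\poly(Kq/\eps)}$ \cite{KOS08,Kan11,PSW26}. For a single PTF
and a fixed exponent of $d$, \cite{DKS18} obtained error $\opt^{\Omega(1/q)}$ and
\cite{DKKLZ24} obtained $\opt^{1-c}$. Unlike ours, these two algorithms run in
fully polynomial time and also tolerate corrupted inputs. For Boolean MIMs, error
$(1+c)\opt+\eps$ was achieved in \cite{DKM26,DIKM26} by partitioning along linear
directions. Homogeneous Lipschitz ReLU networks were treated in
\cite{CKM22,DIKR25}.

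Several ingredients of our proof have earlier sources. Lasserre and Putinar
\cite{LP15} recover algebraic boundaries from moments using the fact that $P^*$
annihilates the derivative of $f$. Our second inequality is a discrete version of
this identity. Our matching is in the spirit of the low-crossing matchings of
Chazelle and Welzl \cite{CW89}. We also use degree-four pseudo-moments
\cite{BBHKSZ12}, barycentric spanners \cite{AK08}, the relaxation method for
linear inequalities \cite{MS54}, and particle splitting \cite{AV94}.

\paragraph{Comparison with \cite{DIKR25} and \cite{DKMRT26}.}
The algorithm of \cite{DIKR25} grows a subspace until the target is close to a
function of it. For our targets no such subspace of small dimension need exist.
The algorithm of \cite{DKMRT26} finds the influential directions and compares the
remaining quadratic features with Gaussians. It learns noiseless intersections of
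$K$ quadratic PTFs in time $d^{O(K)}2^{O_K(\log^3(1/\eps))}$, which is faster than
ours in that case. We need no regularity of the features and no factorization of
the boundary. This is what allows arbitrary degrees and arbitrary Boolean links.

\section{General Algorithm}\label{sec:alg}

Throughout Sections~\ref{sec:alg}--\ref{sec:eval} we assume that
$\err(f)\le\eps$ for some $f\in\cB_D$. This assumption is removed in
Section~\ref{sec:apps}. Let $P^*$ be a boundary polynomial of $f$, scaled so that
$\E[P^*(x)^4]=1$. Put
\[
\bar y(x)=\E[y\mid x],\qquad \zeta(x)=\Pr[y\ne f(x)\mid x],
\]
so that $\E\zeta\le\eps$. Norms and inner products of functions are taken under
$\cN_d$. Standard facts are collected in Appendix~\ref{app:facts}.

\paragraph{Parameters.}
For a sufficiently large universal constant $C_0$, set
\begin{gather*}
L=\lceil C_0D^2\log(2/\eps)\rceil,\quad k=L^7,\quad m=(k+2)^D,\quad
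\delta=m^{-7},\quad \kappa=(10^6D\delta)^2,\\
\tau=e^{-L},\quad R=e^L\sqrt d,\quad \sigma_0=\delta^2/200,\quad W=k\delta^{-k}.
\end{gather*}
Let $a$ be the largest even integer at most $10^{-3}/\kappa$. Let $t=La$ and
$b=\lceil\log R/(a\sigma_0)\rceil$. Then
\[
49^D\le m\le e^{L/100},\quad 2\le a\le\delta^{-2},\quad t\le m^{15},\quad
L\le b=O(D^2\log R),\quad e^{-L/4}\le\eps .
\]
We call a quantity \emph{affordable} if it is bounded by \eqref{eq:time}. A product
of a constant number of affordable quantities is affordable. In particular, $9^b$
and $W^{1/\sigma_0}$ are affordable.

\begin{theorem}\label{thm:promise}
In affordable time and with probability at least $0.99$, the algorithm
\textbf{LearnBoundary} below returns $h$ with $\err(h)\le3m^{20}\eps$.
\end{theorem}

\paragraph{Guesses.}
Let $\Phi(x)\in\R^n$, $n=\binom{d+D}{D}$, list the orthonormal Hermite polynomials
of degree at most $D$. We identify a polynomial with its coefficient vector, so
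$P(x)=\langle P,\Phi(x)\rangle$. We identify a quartic form $V$ on $\R^n$ with a
symmetric $4$-tensor and write $V[\Sigma]=\langle V,\Sigma\rangle$. Thus
$V[P^{\otimes4}]=V(P)$.

\begin{definition}[Guess]
The convex set $\cK$ consists of the fully symmetric $4$-tensors $\Sigma$ on $\R^n$
that are positive semidefinite as $n^2\times n^2$ matrices and satisfy
$\E\langle\Sigma,\Phi(x)^{\otimes4}\rangle=1$. For $\Sigma\in\cK$ put
$\|\phi\|_\Sigma=\langle\Sigma,\phi^{\otimes4}\rangle^{1/4}$.
\end{definition}

The tensor $\Sigma^*=(P^*)^{\otimes4}$ lies in $\cK$. By symmetry and
$\E[\Phi\Phi^\top]=I$, every $\Sigma\in\cK$ satisfies
\[
\|\Sigma\|_F\le\mathrm{tr}\,\Sigma=|\E\,\Sigma^{1/2}\Phi(x)^{\otimes2}|^2\le1 .
\]
Moreover, $\|\cdot\|_\Sigma$ is a seminorm. Indeed, symmetry gives
$|\Sigma^{1/2}(\phi\otimes\psi)|^2=\langle\phi^{\otimes2},\Sigma\psi^{\otimes2}\rangle
\le\|\phi\|_\Sigma^2\|\psi\|_\Sigma^2$. Expanding
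$\|\phi+\psi\|_\Sigma^2=|\Sigma^{1/2}(\phi+\psi)^{\otimes2}|$ then gives the triangle
inequality.

Given $\Sigma$, let $\cG=\{x:|x|\le R,\ \|\Phi(x)\|_\Sigma\ge\tau\}$. Define
$\Psi(x)=\Phi(x)/\|\Phi(x)\|_\Sigma$ on $\cG$ and $\Psi(x)=0$ elsewhere. We have the
affordable bound $|\Psi|\le\sqrt n\,(R+D)^D/\tau$. Put
\[
M_P(x)=\langle P,\Psi(x)\rangle^2,\qquad \Q(x)=\Sigma^{1/2}\Psi(x)^{\otimes2}.
\]
Then $|\Q|=\Ind_\cG$, and
\begin{equation}\label{eq:dict}
\text{the quartic form }P\mapsto M_P(x)M_P(z)\text{ has value }\Q(x)\cdot\Q(z)
\text{ at }\Sigma .
\end{equation}

\paragraph{The Walk.}
Write $U_\sigma(x)=\cN(e^{-\sigma}x,(1-e^{-2\sigma})I)$. The next proposition
describes one step of the walk, from $x$ to $x'$. The walk is killed when
$\chi=0$. The proof is in Section~\ref{sec:walk}.

\begin{proposition}[The Walk of a Guess]\label{prop:walk}
Given $\Sigma\in\cK$ and $h:\R^d\to\{0,1\}$, one can define a random tuple
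$(x,x',\chi,\Gamma,\Xi)$, where $x\sim\cN_d$, $\chi\in\{0,1\}$, and $\Gamma,\Xi$ are
nonnegative quartic forms, with the following properties. Here $M=M_{P^*}$.
\begin{enumerate}[label=\textup{(W\arabic*)},nosep]
\item Swapping $x$ and $x'$ preserves the law of the tuple, and
$\Pr[\chi=0]\le\eps$.
\item Always $\Xi[\Sigma]\le m^4$. If $\chi=1$, then $x,x'\in\cG$, $h(x)=h(x')$,
$|\Q(x)-\Q(x')|^2\le\kappa$ and $\Gamma[\Sigma]\le\delta^2/m$.
\item $\E\big[\chi\,\Ind(f(x)\ne f(x'))\,(M(x)^2-\Gamma(P^*))_+\big]\le\eps$.
\item $\E\big[\zeta(x)\max\{M(x)^2,M(x')^2\}\big]\le9\eps\,\E[\Xi(P^*)]+\eps$.
\item The operator $T\varphi(x)=\E[\chi\,\varphi(x')\mid x]$ has the form
\[
T\varphi(x)=\int_{\sigma_0}^1\E_{z\sim U_\sigma(x)}[\omega(x,z,\sigma)\varphi(z)]\,d\sigma,
\qquad 0\le\omega\le W .
\]
\end{enumerate}
The forms $\Gamma,\Xi$ have norm $O(m^4)\sup|\Psi|^4$. If $h$ can be evaluated in
affordable time, then in affordable time one can sample the tuple given $x$, and
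toss a coin of bias $\omega(x,z,\sigma)/W$.
\end{proposition}

By (W1), $T$ is self-adjoint and is a contraction on every $L^p$. Also,
\begin{equation}\label{eq:dirichlet}
\langle\varphi,(I-T)\varphi\rangle
=\tfrac12\E[\chi(\varphi(x)-\varphi(x'))^2]+\E[(1-\chi)\varphi(x)^2].
\end{equation}
Random examples give access only to high powers of $T$. We therefore use the
filter
\[
F(\lambda)=\Pr[\mathrm{Bin}(2b,\lambda^a)\ge b].
\]
This is a polynomial whose monomials have degrees in $[ab,2ab]$, and the absolute
values of its coefficients sum to at most $9^b$. On $[-1,1]$,
\begin{equation}\label{eq:filter}
0\le F\le1,\qquad 1-F(\lambda)\le2a(1-\lambda),\qquad
|\lambda|^t(1-F(\lambda))\le\eps .
\end{equation}
The second bound follows from Markov's inequality and
$1-\lambda^a\le a(1-\lambda)$. For the third, Hoeffding's inequality gives
$1-F\le e^{-b/4}$ when $\lambda^a\ge3/4$, and otherwise $|\lambda|^t\le(3/4)^L$.

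\begin{proposition}[Filtering from Random Examples]\label{prop:eval}
Let $T$ be as above, with $h$ evaluable in affordable time. Suppose that in
affordable time we can draw $(z,Y)$ with $z\sim\cN_d$ and $\E[Y\mid z]=\varphi(z)$,
where $|Y|$ has a known affordable bound. Let $s\in\{0,t\}$ and let $1/\alpha$ be
affordable. Then in affordable time we can construct a function $\tilde\varphi$
such that $\|\tilde\varphi-T^sF(T)\varphi\|_2\le\alpha$ with probability at least
$1-\alpha$. Its magnitude and evaluation time are affordable.
\end{proposition}

The proof is in Section~\ref{sec:eval}. We can now state the algorithm. Every
construction and estimate uses fresh examples.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{LearnBoundary}\\
Start from $\Sigma=P^{\otimes4}$ with $P\equiv1$, and repeat:
\begin{enumerate}[nosep]
\item Let $T$ be the walk for $\Sigma$ and the constant function $0$. Construct $H$
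with $\|H-T^tF(T)\bar y\|_2\le\eps$, and set $h=\Ind(H\ge1/2)$.
\item Estimate $\err(h)$ within $\eps$. If the estimate is at most $2m^{20}\eps$,
return $h$.
\item Let $\widehat V=\textbf{FindCut}(\Sigma,h)$.
\item Replace $\Sigma$ by the Euclidean projection of
$\Sigma+\eps\widehat V/\|\widehat V\|_F^2$ onto $\cK$.
\end{enumerate}}}

\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{FindCut}$(\Sigma,h)$
\begin{enumerate}[nosep]
\item Let $T'$ be the walk for $\Sigma$ and $h$. Let $u(x)=\Pr[y\ne h(x)\mid x]$ and
$g=\Q\cdot F(T')(u\Q)$, where the operator acts on each coordinate.
\item Construct $\tilde g$ with $\|\tilde g-g\|_2\le\eps$. Obtain $h'$ by flipping
$h$ on $\{\tilde g\ge1/2\}$.
\item Estimate the forms $V_1,V_2$ below within $\eps$ in Frobenius norm.
\item Return the estimate that has the smaller value at $\Sigma$.
\end{enumerate}}}

\medskip
Write $\E$ and $\E'$ for expectations over the tuples of $T$ and $T'$. Put
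$\Delta=h'-h$, $\Delta_1=\sum_{s=0}^{t-1}T^s\Delta$ and
$\Delta_2=\sum_{s=0}^{t-1}T^s|\Delta|$. The two forms are
\begin{align*}
V_1(P)={}&2a\,\E'\big[\chi\,u(x)\big((M_P(x)-M_P(x'))^2+2\Gamma(P)\big)\big]
+2a\,\E'[(1-\chi)M_P(x)^2]\\
&+45a\eps\,\E'[\Xi(P)]-\langle u,M_P^2\rangle+\langle uM_P,F(T')(uM_P)\rangle,\\[3pt]
V_2(P)={}&\E[\chi\,\Delta_2(x)\Gamma(P)]+18t\eps\,\E[\Xi(P)]
-\E\big[\chi\,\Delta_1(x)M_P(x)^2(\bar y(x)-\bar y(x'))\big].
\end{align*}
The analysis rests on the following proposition.

\begin{proposition}[Finding a Cut]\label{prop:cut}
Suppose that $H$ and $\tilde g$ have the stated accuracy. Then:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $V_1[\Sigma^*]\ge-9t\eps$ and $V_2[\Sigma^*]\ge-9t\eps$.
\item If $\beta:=\err(h)\ge m^{20}\eps$, then
$\min\{V_1[\Sigma],V_2[\Sigma]\}\le-0.02\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (i), first form.} Let $M=M_{P^*}$ and $G=uM$. We have
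$|u-\Ind(f\ne h)|=\zeta$. If $\chi=1$, then $h(x)=h(x')$, and so
\[
|u(x)-u(x')|\le\zeta(x)+\zeta(x')+\Ind(f(x)\ne f(x'))\,(u(x)+u(x')).
\]
Since $0\le u\le1$,
\[
\tfrac12(G(x)-G(x'))^2\le u(x)(M(x)-M(x'))^2+M(x')^2\,|u(x)-u(x')| .
\]
Combining these bounds with (W1), (W3) and (W4) gives
\[
\tfrac12\E'[\chi(G(x)-G(x'))^2]
\le\E'\big[\chi u(x)\big((M(x)-M(x'))^2+2\Gamma(P^*)\big)\big]
+18\eps\,\E'[\Xi(P^*)]+4\eps .
\]
Next, $u-u^2=\zeta(1-\zeta)\le\zeta$. By \eqref{eq:filter} and (W4),
\begin{align*}
\langle u,M^2\rangle-\langle G,F(T')G\rangle
&\le\langle\zeta,M^2\rangle+\langle G,(I-F(T'))G\rangle\\
&\le9\eps\,\E'[\Xi(P^*)]+\eps+2a\langle G,(I-T')G\rangle .
\end{align*}
Apply \eqref{eq:dirichlet} to the last term and use $G^2\le M^2$. The result is
$V_1(P^*)\ge-9a\eps$.

\emph{Part (i), second form.} We have $|\Delta_1|\le\Delta_2\le t$ and
\[
|\bar y(x)-\bar y(x')|\le\zeta(x)+\zeta(x')+\Ind(f(x)\ne f(x')).
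\]
By (W1), (W3) and (W4), the last expectation in $V_2(P^*)$ is at most
\[
\E[\chi\Delta_2(x)\Gamma(P^*)]+t\eps+2t\big(9\eps\,\E[\Xi(P^*)]+\eps\big).
\]
Hence $V_2(P^*)\ge-3t\eps$.

\emph{Part (ii).} Note that $\E u=\beta$ and $\Pr[x\notin\cG]\le\Pr[\chi=0]\le\eps$.
By \eqref{eq:dict}, (W2) and $\delta^2/m\le\kappa$,
\[
V_1[\Sigma]\le6a\kappa\beta+2a\eps+45a\eps m^4-(\beta-\eps)+\langle g,u\rangle
\le\langle g,u\rangle-0.98\beta .
\]
We are done if $\langle g,u\rangle\le0.96\beta$, so suppose otherwise. Since
$|\Q|\le1$ and $F(T')$ is a contraction on $L^2$, we have
$\|g\|_2^2\le\|u\|_2^2\le\beta$. Therefore
\[
\E\big[(g(x)-\Ind(y\ne h(x)))^2\big]=\|g\|_2^2-2\langle g,u\rangle+\beta\le0.08\beta .
\]
The same bound holds for $\tilde g$ with $0.1\beta$. Whenever $h'(x)\ne y$, we have
$|\tilde g(x)-\Ind(y\ne h(x))|\ge1/2$. Hence $\err(h')\le0.4\beta$, and so
\[
\|\Delta\|_1\le1.4\beta,\qquad
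\langle\Delta,\bar y-\tfrac12\rangle=\tfrac12(\err(h)-\err(h'))\ge0.3\beta .
\]
Pointwise $\Delta\cdot(\tfrac12-H)\ge0$, because $h=\Ind(H\ge1/2)$. Also
$\|H-T^t\bar y\|_2\le2\eps$ by \eqref{eq:filter}. Telescoping gives
\begin{align*}
\E[\chi\Delta_1(x)(\bar y(x)-\bar y(x'))]
&\ge\langle\Delta_1,(I-T)\bar y\rangle-t\eps\\
&=\langle\Delta,\bar y-T^t\bar y\rangle-t\eps\ \ge\ 0.3\beta-(t+2)\eps .
\end{align*}
When $\chi=1$, the form $M_P(x)^2$ has value $1$ at $\Sigma$. Using
$\|\Delta_2\|_1\le t\|\Delta\|_1$ and $t\delta^2\le L$, we conclude that
\[
V_2[\Sigma]\le1.4(L/m)\beta+18t\eps m^4+(t+2)\eps-0.3\beta\le-0.2\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:promise}]
Assume first that all constructions and estimates succeed. A returned hypothesis
has error at most $3m^{20}\eps$. In any other round $\err(h)\ge m^{20}\eps$. Since
tensors in $\cK$ have norm at most $1$, Proposition~\ref{prop:cut} gives
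$\widehat V[\Sigma^*]-\widehat V[\Sigma]\ge\eps$. The update therefore decreases
$\|\Sigma-\Sigma^*\|_F^2\le4$ by at least $\eps^2/\|\widehat V\|_F^2$. From the
definitions, $\|\widehat V\|_F\le O(tm^4)\sup|\Psi|^4+\eps$. So the number of rounds
is affordable.

An approximate projection suffices. Within its affine hull, $\cK$ contains a ball
of radius $1/\poly(n,9^D)$ around the normalized fourth moment tensor of $\cN_n$.
The ellipsoid method thus finds a point of $\cK$ close enough to the projection to
retain half of the decrease.

It remains to implement a round. Proposition~\ref{prop:eval} with $Y=y$ gives $H$.
With $Y=\Ind(y\ne h(z))\Psi_i(z)\Psi_j(z)$ it gives each coordinate of
$F(T')(u\Psi^{\otimes2})$, to any affordable precision. This yields $\tilde g$. After
substituting these approximations, each term of $V_1$ is the mean of a tensor of
affordable norm, computed from one labeled example and the tuple sampled given
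$x$. The same holds for $V_2$. By (W1), its last expectation equals
\[
\E\big[\chi\,y\,\big(\Delta_1(x)M_P(x)^2-\Delta_1(x')M_P(x')^2\big)\big],
\]
where $y$ is the label of $x$, and running the killed walk for $t$ steps gives
unbiased estimates of $\Delta_1$ and $\Delta_2$. Empirical averages therefore
estimate both forms.

These constructions are nested to constant depth, and only $\Sigma$ is kept
between rounds. So each round takes affordable time. The bound on the number of
rounds does not depend on the failure probabilities, which we may therefore take
small enough for a union bound.
\end{proof}

\section{Constructing the Walk}\label{sec:walk}

In this section we prove Proposition~\ref{prop:walk}. Let $X\in\R^{d\times(k+1)}$
have independent standard Gaussian entries. For each $v$ on the unit sphere
$\Sph^k\subset\R^{k+1}$ we have $Xv\sim\cN_d$. Distances on $\Sph^k$ are geodesic,
and $\E_v$ refers to the uniform measure. Put
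$\Lambda_\Sigma=\sup_v\|\Phi(Xv)\|_\Sigma$.

\begin{lemma}[Polynomials on a Slice]\label{lem:slice}
The vectors $\Phi(Xv)$ span a space of dimension at most $m$. For every
$\Sigma\in\cK$, the map $v\mapsto\Phi(Xv)$ is $D\Lambda_\Sigma$-Lipschitz in
$\|\cdot\|_\Sigma$, and $\Lambda_\Sigma^4\le m^2\,\E_v\|\Phi(Xv)\|_\Sigma^4$. In
particular, $\E\Lambda_\Sigma^4\le m^2$ and $\E\Lambda_{\Sigma^*}^8\le m^6$.
\end{lemma}

\begin{proof}
There are at most $m$ monomials of degree at most $D$ in $v$. For the Lipschitz
bound, apply Bernstein's inequality on great circles to $\ell(\Phi(Xv))$, for each
linear functional with $|\ell|\le\|\cdot\|_\Sigma$. The polynomials of degree at most
$2D$ on $\Sph^k$ form a rotation-invariant space of dimension at most $m^2$. Each
such polynomial $p$ therefore satisfies $\sup p^2\le m^2\E_vp^2$. Sum this over the
coordinates of $\Sigma^{1/2}\Phi(Xv)^{\otimes2}$. Finally,
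$\|\Phi(x)\|_{\Sigma^*}=|P^*(x)|$ and $\E[P^*(x)^8]\le7^{4D}\le m^2$.
\end{proof}

Let $A\subset\R^n$ be a finite set spanning at most $m$ dimensions. Choose a basis
$\phi_1,\dots,\phi_r\in A$ of its span with maximal volume, and put
$\Maj_A(P)=m^3\sum_i\langle P,\phi_i\rangle^4$. By Cramer's rule, every element of $A$
has coefficients in $[-1,1]$ in this basis. Hence
\begin{equation}\label{eq:maj}
\max_{\phi\in A}\langle P,\phi\rangle^4\le\Maj_A(P)\ \text{ for all }P,\qquad
\Maj_A[\Sigma]\le m^4\max_{\phi\in A}\|\phi\|_\Sigma^4 .
\end{equation}

\paragraph{The Construction.}
Set $N=\delta^{-k}$, $\eta=m^2\delta$ and $\xi=e^{-4L}$. Draw $v_1,\dots,v_N$
uniformly from $\Sph^k$, independently of each other and of $X$, and put
$x_i=Xv_i$. Form a graph whose vertices are the $v_i$ and the points of a fixed
$\xi$-net of $\Sph^k$ of size $2^{O(kL)}$. Join vertices at distance at most $3\xi$.

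\begin{definition}[Admissible Pair]
A pair $\{i,j\}$ is \emph{admissible} if $x_i,x_j\in\cG$, $h(x_i)=h(x_j)$, and:
\begin{enumerate}[label=(A\arabic*),nosep]
\item the distance between $v_i$ and $v_j$ lies in $[\delta/10,1]$;
\item $|\Q(x_i)-\Q(x_j)|^2\le\kappa$;
\item the graph has a path from $v_i$ to $v_j$ such that, for each vertex $v$ on it,
$\Psi(Xv)$ is within $\eta$ of both $\Psi(x_i)$ and $\Psi(x_j)$ in $\|\cdot\|_\Sigma$.
\end{enumerate}
\end{definition}

Greedily choose a maximal matching of admissible pairs, and fix a path as in (A3)
for each matched pair. Let $\Xi=\Maj_A$ for $A=\{\Psi(x_1),\dots,\Psi(x_N)\}$. Now
draw a uniform index $I$ and set $x=x_I$. If $I$ is unmatched, set $\chi=0$, $x'=x$
and $\Gamma=0$. Otherwise set $\chi=1$, let $x'$ be the point matched to $x$, and let
$\Gamma=8\Maj_{A'}$. Here $A'$ consists of the differences $\Psi(Xv)-\Psi(Xv')$ over
vertices $v,v'$ of the path of this pair.

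\begin{lemma}[Almost All Points Are Matched]\label{lem:match}
$\Pr[\chi=0]\le\eps$.
\end{lemma}

\begin{proof}
Call $i$ \emph{good} if $\|X\|_F\le R$, $\Lambda_\Sigma\le e^L$ and
$\|\Phi(x_i)\|_\Sigma>2\tau$. The polynomial $\|\Phi(x)\|_\Sigma^4$ has degree at most
$4D$ and mean $1$. By Markov's inequality and Fact~\ref{fact:cw}, $I$ fails to be
good with probability at most
\[
(k+1)e^{-2L}+m^2e^{-4L}+O(D)(2\tau)^{1/D}\le\eps/2 .
\]
We show that the expected number of unmatched good indices is at most $5Ne^{-k}$.
We may fix $X$ and assume that $\|X\|_F\le R$ and $2\tau<\Lambda_\Sigma\le e^L$.

\emph{An arrangement.} By Auerbach's lemma, there are at most $m$ linear
functionals $\ell_r$ on the span of the $\Phi(Xv)$ with
$\max_r|\ell_r|\le\|\cdot\|_\Sigma\le\sum_r|\ell_r|$. Put
$w(v)=\|\Phi(Xv)\|_\Sigma^4$, $s=\eta/(4m)$, $C_1=10^4$ and
$J=\lceil k/(C_1D\delta)\rceil$. For the analysis only, consider the following
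polynomials on $\Sph^k$, all of degree at most $4D$:
\begin{enumerate}[label=(\alph*),nosep]
\item $J$ products, each of $D$ independent Gaussian linear forms in $v$;
\item $J$ independent Gaussian linear forms in $\Sigma^{1/2}\Phi(Xv)^{\otimes2}$;
\item $w-(2\tau)^4$, and $\ell_r(\Phi(Xv))^4-((j+\vartheta)s)^4w(v)$ for all $r$ and all
integers $0\le j\le1/s$, where $\vartheta$ is uniform in $(0,1)$.
\end{enumerate}
Almost surely none of them vanishes identically or at a good $v_i$. Family (c) has
at most $4/\delta+m+1\le J$ members. Call the components of the complement of all
the zero sets \emph{cells}. Stereographic projection gives at most $3J$ polynomials
of degree at most $8D$ on $\R^k$. By Fact~\ref{fact:warren}, the number of cells is at
most
\[
2(96eDJ/k)^k\le2\big(192e/(C_1\delta)\big)^k\le Ne^{-k}.
\]

\emph{Good points in one cell satisfy (A3).} On such a cell
$\|\Phi(Xv)\|_\Sigma>2\tau$, so $Xv\in\cG$. Each $\ell_r(\Psi(Xv))\in[-1,1]$ is
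continuous and avoids the values $\pm(j+\vartheta)s$, so it varies by at most $2s$.
Thus $\Psi(Xv)$ varies by at most $2ms=\eta/2$ in $\|\cdot\|_\Sigma$. Join the two
points by a curve in the cell, choose points on it at spacing at most $\xi$, and
round the intermediate ones to the net. Rounding changes $\Phi(Xv)$ by at most
$De^{L}\xi\le\tau$. So the rounded points map into $\cG$, and $\Psi(Xv)$ changes by at
most $De^L\xi/\tau\le\eta/2$.

\emph{Few such pairs violate (A1) or (A2).} Let $\theta$ be the distance between
$v_i$ and $v_j$, and let $\alpha$ be the angle between $\Q(x_i)$ and $\Q(x_j)$. A
Gaussian linear form separates two vectors at angle $\theta$ with probability
$\theta/\pi$. So two given good points share a cell with probability at most
\[
\exp\Big(-\frac{k\theta}{\pi C_1\delta}-\frac{k\alpha}{\pi C_1D\delta}\Big).
\]
Since $\Pr[\theta\le\theta_0]\le\theta_0^k$, we have $\E e^{-c\theta}\le(k/c)^k$ for all
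$c>0$. Failure of (A2) implies $\alpha>10^6D\delta$. Among pairs of good points in a
common cell, the expected numbers with $\theta<\delta/10$, with $\theta>1$, and
violating (A2) are therefore at most
\[
N^2(\delta/10)^k,\qquad N^2e^{-k/(\pi C_1\delta)},\qquad
N^2(\pi C_1\delta)^ke^{-100k/\pi},
\]
respectively. Each of these is at most $Ne^{-k}$.

Delete one index from every such pair. By maximality of the matching, no two of
the remaining unmatched good indices have the same cell and the same value of $h$.
So at most $2Ne^{-k}$ remain. Since $5e^{-k}\le\eps/2$, the lemma follows.
\end{proof}

\begin{lemma}[Noise on a Slice]\label{lem:noise}
Let $\bar\zeta=\frac1N\sum_i\zeta(x_i)$. Then $\Pr[\bar\zeta>9\eps]\le e^{-12L}$.
\end{lemma}

\begin{proof}
Let $\zeta_X=\E_v\zeta(Xv)$ and $p=13L$. Then
$\E\zeta_X^p=\E\prod_{j\le p}\zeta(Xv_j)$. Except with probability
$p^2e^{-k/(2p^2L^2)}\le\eps^p$, all inner products between distinct $v_j$, $j\le p$,
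are at most $1/(pL)$ in absolute value. Their Gram matrix is then at most
$(1+1/L)I$. In that case Fact~\ref{fact:holder} bounds the expectation over $X$ by
$\|\zeta\|_{1+1/L}^p\le(e\eps)^p$. Thus $\E\zeta_X^p\le2(e\eps)^p$, and
$\Pr[\zeta_X>e^2\eps]\le2e^{-p}$. Given $X$, Hoeffding's inequality gives
$\Pr[\bar\zeta>\zeta_X+\eps]\le e^{-2N\eps^2}\le e^{-p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
The matching is an involution on the indices and $I$ is uniform. Together with
Lemma~\ref{lem:match}, this gives (W1). Property (W2) follows from admissibility and
\eqref{eq:maj}, since $8m^4(2\eta)^4=128\delta^2/m^2$.

For (W3), suppose that $\chi=1$ and $f(x)\ne f(x')$. Join consecutive vertices of the
path by geodesics. Then $P^*(Xv)$ vanishes somewhere on the resulting curve. By
Lemma~\ref{lem:slice}, some vertex $v$ has $|P^*(Xv)|\le3D\xi\Lambda_{\Sigma^*}$. Since
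$|\langle P^*,\Psi(Xv)\rangle|\le|P^*(Xv)|/\tau$,
\[
M(x)^2\le8\langle P^*,\Psi(x)-\Psi(Xv)\rangle^4+8\langle P^*,\Psi(Xv)\rangle^4
\le\Gamma(P^*)+8(3D\xi\Lambda_{\Sigma^*}/\tau)^4 .
\]
The last term has expectation at most $8(3D)^4m^2e^{-12L}\le\eps$.

For (W4), both $M(x)^2$ and $M(x')^2$ are at most $\Xi(P^*)$, which does not depend on
$I$. So the left side is at most $\E[\bar\zeta\,\Xi(P^*)]$. Also
$\Xi(P^*)\le m^4(\Lambda_{\Sigma^*}/\tau)^4$, which has $L^2$ norm at most
$m^7e^{4L}\le e^{5L}$. By Lemma~\ref{lem:noise} and Cauchy--Schwarz,
\[
\E[\bar\zeta\,\Xi(P^*)]\le9\eps\,\E[\Xi(P^*)]+e^{-L}.
\]

For (W5), let $I'$ be a uniform index different from $I$. Then
\[
T\varphi(x)=(N-1)\,\E[\Ind(I\text{ is matched to }I')\,\varphi(x_{I'})\mid x_I=x].
\]
The point $x_I$ is independent of $I$, $I'$ and the $v_i$. When $v_I\cdot v_{I'}>0$,
put $\sigma=-\log(v_I\cdot v_{I'})$. By Fact~\ref{fact:sphere}, $\sigma$ has an explicit
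density $\nu(\sigma)\le k$. By (A1), a match requires $\sigma\in[\sigma_0,1]$. Given
$\sigma$ and $x_I=x$, the point $x_{I'}$ has law $U_\sigma(x)$. So (W5) holds with
\[
\omega(x,z,\sigma)=(N-1)\,\nu(\sigma)\,
\Pr[I\text{ is matched to }I'\mid x_I=x,\ x_{I'}=z,\ \sigma].
\]

To sample under either conditioning, first draw the indices and the $v_i$, with
the prescribed inner product if there is one. Then draw the Gaussian matrix $X$
subject to the linear constraints. Condition (A3) is checked by graph search, and
maximal-volume bases are found by exhaustive search. All of this is affordable.
\end{proof}

\section{Filtering from Random Examples}\label{sec:eval}

In this section we prove Proposition~\ref{prop:eval}. After rescaling, assume
$|Y|\le1$. For $j\ge1$ the function $T^j\varphi$ vanishes outside $\cG$, so fix $x$ with
$|x|\le R$. Write $\mu_s=U_s(x)$, and extend $\omega$ by zero for
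$\sigma\notin[\sigma_0,1]$.

Let $0<\sigma<s$. If $z'\sim\mu_{s-\sigma}$ and $z\sim U_\sigma(z')$, then $z\sim\mu_s$.
Let $\mathrm{Br}_{s,\sigma}(z)$ be the conditional law of $z'$ given $z$, which is an
explicit Gaussian. For a function $r(z,s)\ge0$ define
\[
(\mathcal Lr)(z,s)=\int_0^{\min(1,s)}\E_{z'\sim\mathrm{Br}_{s,\sigma}(z)}
[\omega(z',z,\sigma)\,r(z',s-\sigma)]\,d\sigma .
\]
Write $\iint r=\int_0^\infty\E_{z\sim\mu_s}[r(z,s)]\,ds$. By Fubini's theorem and (W5),
\begin{equation}\label{eq:dual}
\iint(\mathcal Lr)\varphi=\iint r\,(T\varphi),
\qquad\text{and in particular}\qquad\iint\mathcal Lr\le\iint r .
\end{equation}
Put $r_1(z,s)=\omega(x,z,s)$ and $r_{i+1}=\mathcal Lr_i$. Then
$\iint r_i\varphi=T^i\varphi(x)$ and $\iint r_i\le1$. Also, $r_i$ vanishes unless
$s\in[i\sigma_0,i]$. The next lemma shows that these densities do not degenerate as
$i$ grows.

\begin{lemma}\label{lem:density}
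For all $i$ and $s$, we have $\|r_i(\cdot,s)\|_{L^4(\mu_s)}\le B:=W^{8/\sigma_0}$.
\end{lemma}

\begin{proof}
We have $r_1\le W$ and $\|r_{i+1}(\cdot,s)\|_{L^1(\mu_s)}\le W\iint r_i\le W$. For
$\sigma\ge\sigma_0$, corresponding coordinates of $z'$ and $z$ have correlation at most
$\rho=e^{-\sigma_0}$. By Fact~\ref{fact:hyper}, conditional expectation given $z$ is a
contraction from $L^{1+3\rho^2}(\mu_{s-\sigma})$ to $L^4(\mu_s)$. Interpolation gives
$\|r\|_{1+3\rho^2}\le\|r\|_1^\theta\|r\|_4^{1-\theta}$, where
$\theta=(1-\rho^2)/(1+3\rho^2)\ge\sigma_0/4$. By induction,
\[
\|r_{i+1}(\cdot,s)\|_{L^4(\mu_s)}\le W^{1+\theta}B^{1-\theta}\le B,
\]
because $B^\theta\ge W^2$.
\end{proof}

\begin{lemma}[Branching Estimator]\label{lem:branch}
Let $j\ge ab$. From one pair $(z,Y)$ and $O(jW)$ coin tosses and Gaussian draws in
expectation, we can produce $Z$ with $\E Z=T^j\varphi(x)$ and $\E Z^2=O(j^3B^2)$.
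\end{lemma}

\begin{proof}
Let $Z_1(z,s)$ be $W$ times a coin of bias $\omega(x,z,s)/W$. Let $Z_{i+1}(z,s)$ be the
sum of $W$ independent trials. A trial draws $\sigma$ uniformly from $[0,1]$. If
$\sigma<s$, it draws $z'\sim\mathrm{Br}_{s,\sigma}(z)$, and with probability
$\omega(z',z,\sigma)/W$ it returns a fresh copy of $Z_i(z',s-\sigma)$. In all other cases
it returns $0$. Then
\[
\E Z_i=r_i,\qquad \E Z_1^2=Wr_1,\qquad
\E Z_{i+1}^2\le r_{i+1}^2+\mathcal L(\E Z_i^2).
\]
By \eqref{eq:dual} and Lemma~\ref{lem:density}, $\iint\E Z_j^2\le j^2B^2$. For $s\le j$,
the expected number of recursive calls at depth $i$ is
$(\mathcal L^i\Ind_{s\le j})(z,s)$. Its integral is at most $j$, by \eqref{eq:dual}.

Now draw $s$ uniformly from $[j\sigma_0,j]$, draw $(z,Y)$, and put
$\varrho=\frac{d\mu_s}{d\cN_d}(z)$. Take a Poisson number, with mean $\varrho$, of
independent copies of $Z_j(z,s)$. Let $Z$ be their sum multiplied by
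$j(1-\sigma_0)Y$. Then $\E Z=\iint r_j\varphi=T^j\varphi(x)$, and the expected number of
calls is at most $2j$.

Since $j\sigma_0\ge\log R$, we have $e^{-2s}\le R^{-2}$. A Gaussian integral gives
\[
\E_{\cN_d}[\varrho^3]\le(1-e^{-2s})^{-d}\exp(3e^{-2s}|x|^2)\le e^5 .
\]
By Cauchy--Schwarz, $\E_{\cN_d}[\varrho^2r_j^2]=\E_{\mu_s}[\varrho\,r_j^2]\le e^3B^2$. Hence
\[
\E Z^2\le j\int_{j\sigma_0}^j\E_{\cN_d}\big[\varrho^2r_j^2+\varrho\,\E Z_j^2\big]\,ds
=O(j^3B^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
The operator $T^sF(T)$ is a combination of powers $T^j$ with $ab\le j\le2ab+t$. The
absolute values of the coefficients sum to at most $9^b$. Average affordably many
copies of the estimator for each power, combine the averages, and clip the result
to $[-9^b,9^b]$. Stop and output $0$ if the running time exceeds a sufficiently large
affordable bound. By Markov's inequality, the mean squared error can be made at
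most $\alpha^3$ at every $x$.

This procedure uses affordably many pairs $(z,Y)$ and random seeds, whose law does
not depend on $x$. Draw them once, and let $\tilde\varphi$ be the resulting
deterministic function. Then $\E\|\tilde\varphi-T^sF(T)\varphi\|_2^2\le\alpha^3$, and
Markov's inequality completes the proof.
\end{proof}

\section{Agnostic Learning and Applications}\label{sec:apps}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ptf}]
With parameter $2^{-j}$, the error bound of Theorem~\ref{thm:promise} is at most
$2^{-j}(2Dj)^{CD}$ for a universal constant $C$. Choose $J=O(D^2\log(2/\eps))$ so that
this bound is at most $\eps/2$ for $j=J$. Run \textbf{LearnBoundary} for
$j=1,\dots,J$, stopping each run at its time bound. Estimate within $\eps/4$ the
errors of the outputs and of the two constant functions, and return the best.

If $\opt=1/2$, a constant function suffices. Otherwise take the largest $j\le J$
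with $\opt<2^{-j}$, so that Theorem~\ref{thm:promise} applies to run $j$. If $j=J$, its
error is at most $\eps/2$. If $j<J$, then $2^{-j}\le2\,\opt$ and
\[
j\le\min\{J,\log_2(1/\opt)\}=O\big(D^2\log(4/(\opt+\eps))\big).
\]
In both cases the stated bound follows. The argument uses only that $\opt$ is an
upper bound on the optimal error in $\cB_D$. So it applies to any subclass that
contains the constants, which gives the corollary with $D=Kq$.
\end{proof}

Repetition and validation reduce the failure probability to any $\alpha>0$, at a
cost of a factor $O(\log(1/\alpha))$ in the number of runs.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\alpha=\eps/3$ and $J=\lceil\alpha^{-2}\rceil$. Draw $\vartheta$ uniformly from
$[0,1]$, and put $\theta_j=(j+\vartheta)\alpha$ for $-J\le j<J$. Almost surely every
$f_j=\Ind(f>\theta_j)$ lies in $\cB_D$. The function $\hat f=\alpha\sum_jf_j-\alpha J$
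satisfies
\[
\E|\hat f-f|\le\alpha+\E(|f|-\alpha J)_+\le2\alpha .
\]
Let $o_j=\Pr[\Ind(y>\theta_j)\ne f_j(x)]$. The mean of $\alpha\sum_jo_j$ over $\vartheta$
is at most $\E|y-f|$. So $\alpha\sum_jo_j\le100\,\E|y-f|$ with probability at least
$0.99$.

Apply Theorem~\ref{thm:main} to the labels $\Ind(y>\theta_j)$, with accuracy $1/(2J)$ and
failure probability $1/(100J)$. This gives $h_j$ with
\[
\Pr[h_j\ne f_j]\le(D\log(2/\eps))^{O(D)}o_j+1/(2J).
\]
Output $h=\alpha\sum_jh_j-\alpha J$. Then
$\E|h-\hat f|\le(D\log(2/\eps))^{O(D)}\E|y-f|+\alpha$, and the triangle inequality
finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
For (i), the set $\{(z,\theta):g(z)>\theta\}$ is semialgebraic. It is therefore
determined by the signs of finitely many polynomials, whose degrees sum to some
$C_g$. Fix $\theta$, substitute $z=(p_1(x),\dots,p_K(x))$, and multiply the resulting
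polynomials that are not identically zero. The product is a boundary polynomial
of degree at most $C_gq$.

For (ii), fix the on/off states of the first $j-1$ gates. The pre-activation of
gate $j$ is then a polynomial of degree at most $q$, so there are at most $2^{j-1}$
candidates for it. Likewise there are at most $2^S$ candidates for $f-\theta$. The
signs of these fewer than $2^{S+1}$ polynomials determine $\Ind(f>\theta)$.
\end{proof}

\appendix
\section{Omitted Technical Facts}\label{app:facts}

\begin{fact}[Hypercontractivity \cite{Nel73}]\label{fact:hyper}
Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Then
$\|\E[\varphi(z')\mid z]\|_p\le\|\varphi\|_{1+(p-1)\rho^2}$ for $p\ge1$. Consequently, a
polynomial $P$ of degree at most $D$ satisfies $\|P\|_p\le(p-1)^{D/2}\|P\|_2$ for
$p\ge2$.
\end{fact}

\begin{fact}[Anti-concentration \cite{CW01}]\label{fact:cw}
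If $w$ is a polynomial of degree at most $q$ with $\|w\|_2\ge1$, then
$\Pr_{x\sim\cN_d}[|w(x)|\le s]\le O(q)\,s^{1/q}$.
\end{fact}

\begin{fact}[Gaussian H\"older Inequality {\cite[Theorem 1]{CDP15}}]\label{fact:holder}
Let $z_1,\dots,z_p$ be jointly Gaussian vectors, each with law $\cN_d$, whose joint
covariance matrix is at most $\lambda I$. Then
$\E\prod_j\varphi_j(z_j)\le\prod_j\|\varphi_j\|_\lambda$ for nonnegative $\varphi_j$.
\end{fact}

\begin{fact}[Cells of an Arrangement {\cite[Theorem 2]{War68}}]\label{fact:warren}
The complement of the zero sets of $r\ge k$ nonzero polynomials of degree at most $q$
on $\R^k$ has at most $2(4eqr/k)^k$ connected components.
\end{fact}

\begin{fact}[Random Points on the Sphere]\label{fact:sphere}
Let $v,v'$ be independent and uniform on $\Sph^k$, $k\ge2$. Their distance $\theta$ has
density $c_k\sin^{k-1}\theta$ with $c_k\le k$. Hence $\Pr[\theta\le s]\le s^k$, and
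$v\cdot v'$ has density at most $k$. Also $\Pr[|v\cdot v'|>s]\le2e^{-ks^2/2}$.
\end{fact}

\begin{fact}[Bernstein's Inequality and Auerbach's Lemma]
A trigonometric polynomial $p$ of degree at most $D$ satisfies
$\sup|p'|\le D\sup|p|$. On an $r$-dimensional normed space there are linear
functionals $\ell_1,\dots,\ell_r$ with $\max_i|\ell_i|\le\|\cdot\|\le\sum_i|\ell_i|$. For a
seminorm, apply this to the quotient by its kernel.
\end{fact}

\end{document}
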